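# Nishimori Threshold of the $\mathbb Z_q$ Toric Code with Symmetric Noise at Large $q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal decoding of the $\mathbb Z_q$ toric code under symmetric shift errors is governed by the Nishimori point of the disordered Potts model. For $q\le4$ this point can be estimated from the clean Potts transition. For larger $q$ that transition is first order and the estimate fails. Here we ask which clean critical point takes its place, and how closely it locates the threshold. For the square lattice with perfect syndrome measurements and all sufficiently large $q$, we prove that the optimal threshold lies below the bond percolation threshold $1/2$ by an amount bounded above and below by constant multiples of $1/\ln q$. The conjectured hashing, or Nishimori–Nemoto, relation $H_q(p_c)=\frac12\ln q$ therefore holds up to a bounded error, and code degeneracy cannot change the order of the correction it predicts. Both bounds come from the contacts between near-critical error clusters. Clusters whose contacts have a short description can be identified from the syndrome, while clusters with many more than $\ln q$ contacts act as one erased region. We do not determine the coefficient of $1/\ln q$.

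---

The optimal threshold of a topological code is a transition point of a disordered spin model on its Nishimori line [1], and it is rarely known analytically. Mukherjee and Trebst recently proposed to estimate it from the critical coupling of the corresponding *clean* model [2]. For the $\mathbb Z_q$ toric code with symmetric noise, their input is the $q$-state Potts model. The estimate agrees with simulations for $q\le4$. For $q>4$ they find that it drifts away from the numerical data, and they attribute this to the absence of a continuous clean transition.

Here we show that at large $q$ the threshold is again tied to a continuous clean transition, that of bond percolation (the *one*-state Potts model). For perfect syndrome measurements on the square lattice, there are constants $0<c_1<c_2$ such that for all sufficiently large $q$

$$
\frac{c_1}{\ln q}\;\le\;\frac12-p_c(q)\;\le\;\frac{c_2}{\ln q}. \tag{1}
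$$

In terms of the error entropy $H_q(p)=-(1-p)\ln(1-p)-p\ln\frac{p}{q-1}$, this gives

$$
H_q\big(p_c(q)\big)=\tfrac12\ln q+O(1). \tag{2}
$$

Without the error term, Eq. (2) is the zero-rate hashing condition, which is also the duality conjecture of Nishimori and Nemoto [3]. Its solution is $p_{\rm hash}=\frac12-(\ln2+o(1))/\ln q$.

Little has been proved about this limit (Table I). Andrist, Wootton and Katzgraber found numerical agreement with hashing for $q\le10$. They also considered the behavior as $q\to\infty$ and derived $p_c\le\frac12(1-q^{-1/2})$ [4]. The value $1/2$ is the threshold for errors at *known* locations [5], and percolation is a standard source of upper bounds on inference thresholds [6, 7]. On regular trees, the Potts reconstruction threshold is known to approach the percolation value [8]. For the toric code, simulated clustering decoders reach between 18% and about 30% at large $q$ [9, 10]. We know of no earlier proof of either inequality in Eq. (1).

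**Table I. Distance of the optimal threshold from $1/2$ at large $q$.**

| Approach | $\frac12-p_c(q)$ | Ref. |
|---|---|---|
| Percolation bound | $\ge 1/(2q)$ | [5, 6] |
| Complementarity bound | $\ge 1/(2\sqrt q)$ | [4] |
| Hashing / duality (conjecture) | $\simeq \ln 2/\ln q$ | [3] |
| **Cluster merging** | $\ge c_1/\ln q$ | this work |
| **Cluster peeling** | $\le c_2/\ln q$ | this work |

***Decoding setting.—*** Orient the edges of the $L\times L$ square-lattice torus. An error is a chain $\xi$ with independent entries $\xi_e\in\mathbb Z_q$. Each entry is $0$ with probability $1-p$ and takes each other value with probability $p/(q-1)$, where $p\le1-1/q$.

The decoder sees the vertex charges $s=\partial\xi$. It succeeds if it recovers the class $[\xi]$ of $\xi$ modulo sums of plaquette boundaries. Each syndrome is compatible with $q^2$ classes, whose probabilities are partition functions of the disordered Potts model on the Nishimori line [2, 4]. Let $P_L(p)$ be the optimal success probability, and let $p_c(q)$ be the supremum of the $p$ for which $P_L(p)\to1$.

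**Theorem.** *There are absolute constants $c_1,c_2,q_0>0$ with the following property. For every $q\ge q_0$ there is $\kappa>0$ such that, for all sufficiently large $L$:*

*(a) if $p\le\frac12-c_2/\ln q$, then $P_L(p)\ge1-e^{-\kappa L}$;*

*(b) if $\frac12-c_1/\ln q\le p\le1-1/q$, then $P_L(p)\le q^{-2}+e^{-\kappa L}$.*

We generate the error in two steps. First, each edge is declared *open* with probability

$$t=pq/(q-1),$$

which gives a percolation configuration $\omega$. Then open edges receive independent uniform values and closed edges receive $0$. The measurement precision of Ref. [2] is $\gamma=1-t$. Since a decoder can add noise of its own, $P_L$ is nonincreasing in $t$.

A *cluster* is the vertex set of a component of $\omega$, possibly a single vertex. A vertex set is *neutral* if its total charge vanishes. Every union of clusters is neutral. Any other set has an open edge leaving it, so given $\omega$ it is neutral with probability exactly $1/q$.

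***Near-critical percolation.—*** Distances are measured in the maximum norm, and $\Lambda_r(x)$ is the box of radius $r$ about $x$. The annulus $\Lambda_R\setminus\Lambda_r$ consists of the edges of $\Lambda_R$ that are not edges of $\Lambda_r$. It has *four arms* if the configuration restricted to it has two distinct clusters crossing it. This event passes to any sub-annulus that separates the two boundaries.

Let $\alpha(r,R)$ be the four-arm probability at $t=1/2$, with $\alpha=1$ for $r\ge R$. Put

$$a(R)=\alpha(1,R),\qquad n(R)=R^2a(R).$$

Besides the Russo–Seymour–Welsh (RSW) and van den Berg–Kesten (BK) inequalities, we use two standard facts about bond percolation on $\mathbb Z^2$ [11–13].

**(P1)** There are $C$ and $\zeta\in(0,1]$ such that, for $1\le r\le R$,

$$
\alpha(r,R)\le C\,\frac{a(R)}{a(r)},\qquad n(r)\le C\Big(\frac rR\Big)^{\zeta}n(R).
$$

These are quasi-multiplicativity and the fact that the four-arm exponent is below two. They imply $a(r)\le Ca(2r)$. For sums over powers of two, they imply $\sum_{r\le R}n(r)\le Cn(R)$ and $\sum_r1/n(r)\le C$.

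**(P2)** Fix $\varepsilon>0$. For small $\delta>0$ there is a power of two $\ell=\ell(\delta)$, diverging as $\delta\to0$, such that

$$\delta\,n(\ell)\le C(\varepsilon) \tag{3}$$

and each of the following holds with probability at least $1-\varepsilon$:

- At $t=\frac12-\delta$, no cluster of diameter at least $\ell$ meets $\Lambda_{10\ell}$.
- At $t=\frac12+\delta$, an open circuit in $\Lambda_{6\ell}\setminus\Lambda_{5\ell}$ surrounds the origin.

Here $\ell$ is a large fixed multiple of the correlation length, and Eq. (3) follows from Kesten's scaling relation. We always take $\delta$ proportional to $1/\ln q$. Then (P1) and Eq. (3) give $\ell\le(\ln q)^{O(1)}$.

For $L\ge100\ell$, cut the torus by horizontal and vertical lattice lines into closed rectangular *blocks* with sides between $4\ell$ and $5\ell$. The blocks form a coarse periodic grid, and so do their corners.

Suppose each site of one of these grids is declared *bad* with probability at most $5\varepsilon$, by a rule that uses only the independent randomness within distance $20\ell$. Any set of sites then contains a fraction at least $1/\Delta$ whose states are independent, where $\Delta$ is absolute. Call a set of sites an *obstruction* if it is connected (diagonal steps allowed), has at least $L/(100\ell)$ sites, and is at least half bad. At most $(8e)^m$ connected sets of size $m$ contain a given site, so

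$$
\mathbb P(\text{an obstruction exists})\le L^2\sum_{m\ge L/100\ell}(16e)^m(5\varepsilon)^{m/2\Delta}\le2L^2e^{-L/100\ell}. \tag{4}
$$

We fix $\varepsilon$ once and for all so that the last inequality holds. From now on, $C$ denotes absolute constants.

***Why $1/\ln q$?—*** The following heuristic guides both proofs. Two clusters of diameter $r$ that touch typically do so along about $n(r)$ edges. By Kesten's relation, clusters at the correlation length therefore have about $1/\delta$ contacts. The uncertainty about where one cluster ends and the next begins is proportional to this number. The neutrality of a cluster supplies an amount $\ln q$ of information, and the two balance at $\delta\sim1/\ln q$.

For part (a), listing the contacts one by one would cost $\ln\ell\sim\ln\ln q$ per contact and give the wrong order. We avoid this loss by describing the contact set scale by scale.

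***Decoding by peeling.—*** Let $t=\frac12-\delta$ with $\delta=b/\ln q$, where $b$ is a large constant. Write $\ell=2^J$ and $T=(\ln q)/25$. The decoder combines the scale-by-scale removal of neutral sets [14] with the principle of verification decoding, that a check over a large alphabet is rarely satisfied by accident [15].

For a vertex set $F$, let $\mathcal N_i(F)$ be the least number of squares of $2^i\times2^i$ vertices that cover it. For $S\subseteq W$, the *contact set* $F_W(S)$ consists of the vertices of $W\setminus S$ adjacent to $S$. A *$j$-candidate in $W$* is a nonempty lattice-connected set $S\subseteq W$ of diameter less than $2^j$ with

$$\sum_{i=0}^{j}\mathcal N_i\big(F_W(S)\big)\le T. \tag{5}$$

*First stage.* Let $W_0$ be the set of all vertices. In rounds $j=0,\dots,J$, find all inclusion-minimal neutral $j$-candidates in $W_j$, and remove their vertices to obtain $W_{j+1}$. For each removed set $S$, choose a chain on the edges inside $S$ with boundary $s|_S$. Such a chain exists because $S$ is connected and neutral. Let $\xi_1$ be the sum of all these chains.

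*Second stage.* Choose a smallest set $D'$ of blocks supporting a chain $\xi_2$ with $\partial\xi_2=s-\partial\xi_1$. Output $[\xi_1+\xi_2]$.

For the analysis, define the *level* of a cluster as the least $j\ge0$ for which its diameter is below $2^j$. Let $W_j^*$ be the union of the clusters of level at least $j$. This set depends only on $\omega$. A vertex $v$ is a *defect* if one of the following holds:

1. Its cluster has level greater than $J$.
2. Its cluster has level $j\le J$ but is not a $j$-candidate in $W_j^*$.
3. For some $j\le J$, it lies in a neutral $j$-candidate in $W_j^*$ that is not a union of clusters.

This depends only on the edges within distance $3\ell$ of $v$. A block is *bad* if a defect lies within distance $2\ell$ of it.

**Lemma 1.** *If $b$ is a sufficiently large constant and $q$ is large, each block is bad with probability at most $3\varepsilon$.*

The proof is in Appendix A.

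*Proof of part (a).* We show by induction on $j\le J+1$ that, if there is no defect within distance $2^j-1$ of $v$, then:

- $v\in W_j$ if and only if $v\in W_j^*$;
- the only set containing $v$ that was removed before round $j$, if any, is the cluster of $v$.

The case $j=0$ is trivial. Suppose there is no defect within distance $2^{j+1}-1$ of $v$. By induction, $W_j$ and $W_j^*$ agree on $\Lambda_{2^j}(v)$, so they have the same $j$-candidates inside $\Lambda_{2^j-1}(v)$.

Each neutral candidate there is a union of clusters, since there are no defects of type 3. These clusters have level $j$. Each is itself a neutral candidate, since there are no defects of type 2. Hence round $j$ removes the cluster of $v$ if its level is $j$, and removes no other set containing $v$. This completes the induction.

When a removed set is a cluster, its correction differs from the true error on that cluster by a cycle inside a contractible box. Thus $\xi-\xi_1$ is equivalent to a chain $\xi'$ supported on two kinds of sets: clusters that were not removed as such, and removed sets that are not clusters. By the case $j=J+1$, every vertex of these sets is within distance $2\ell$ of a defect. So $\xi'$ is supported on the set $D$ of bad blocks.

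We finish with the usual minimum-weight argument [1, 16]. Let $\Gamma$ be a component of $D\cup D'$, where blocks sharing a vertex are adjacent. The restrictions of $\xi'$ and $\xi_2$ to $\Gamma$ have the same boundary, so the minimality of $D'$ gives $|D'\cap\Gamma|\le|D\cap\Gamma|$. At least half of $\Gamma$ is therefore bad.

If there is no obstruction, every $\Gamma$ lies in a contractible box, and $[\xi_2]=[\xi']$. Equation (4) bounds the failure probability. Monotonicity in $t$ then gives part (a) with $c_2=b+1$. ∎

***Merging clusters.—*** Now let $t=\frac12-\delta$ with $\delta=c_1/\ln q$, where $c_1$ is small. Revealing $\omega$ to the decoder would make decoding easy, since $\omega$ is subcritical. We instead reveal a coarser partition, and show that the error looks completely random on each of its parts.

Assign each edge to one block containing it. Fix a block $B$ with vertex set $V$. Let $\pi$ be the partition of $V$ into the components of its own open edges, which we call *block clusters*. Let $s_B\in\mathbb Z_q^V$ be the boundary of the error on its edges. Given the open edges, $s_B$ is uniform on the group

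$$K_\pi=\{x\in\mathbb Z_q^V:\ \text{every part of }\pi\text{ is neutral}\},\qquad|K_\pi|=q^{|V|-|\pi|}.$$

Fix $\theta\in(0,1)$ and an integer $k\ge1$, and put $N=\lceil8k\ln q\rceil$. A block cluster is *large* if its diameter is at least $\theta\ell$. Define a coarsening $\pi'$ of $\pi$ as follows:

- If there are more than $k$ large clusters, let $\pi'=\pi$.
- Otherwise, merge every two large clusters joined by at least $N$ edges of the block, and take the transitive closure.

In both cases $|\pi|-|\pi'|\le k$. Let $\tau$ be the restriction of $\pi$ to the perimeter of $B$, and put $\Sigma=(\pi',\tau)$. Let $G$ be the subgroup of $K_{\pi'}$ of vectors supported on the perimeter.

**Lemma 2.** *Fix $\theta$, $k$ and $c_1$. Using only the variables of $B$ and independent randomness, one can flag $B$ with probability $1-o(1)$ as $q\to\infty$, in such a way that the law of $s_B$, given $\Sigma$ and that $B$ is flagged, is invariant under translation by $G$.*

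*Proof.* Write $\langle\cdot\rangle$ for the uniform average over $K_{\pi'}$. Given $\Sigma$, the density of $s_B$ with respect to this uniform law is

$$f(x)=\mathbb E\big[\,q^{|\pi|-|\pi'|}\,\mathbf 1\{x\in K_\pi\}\ \big|\ \Sigma\,\big].$$

We first bound its variance by a collision probability, as in the leftover hash lemma [17]. Let $\pi_1,\pi_2$ be independent copies of $\pi$ given $\Sigma$, and let $\pi_1\vee\pi_2$ be their finest common coarsening. Since $K_{\pi_1}+K_{\pi_2}=K_{\pi_1\vee\pi_2}$, we have

$$|K_{\pi_1}\cap K_{\pi_2}|=q^{|V|-|\pi_1|-|\pi_2|+|\pi_1\vee\pi_2|}.$$

Therefore

$$
\langle(f-1)^2\rangle=\mathbb E\big[q^{|\pi_1\vee\pi_2|-|\pi'|}\ \big|\ \Sigma\big]-1\le q^k\,\mathbb P(\pi_1\vee\pi_2\ne\pi'\mid\Sigma). \tag{6}
$$

Suppose $\pi_1\vee\pi_2\ne\pi'$. Then some part $U$ of $\pi'$ has a nonempty proper subset $S$ that is a union of parts of $\pi_1$ and also of $\pi_2$. Given $\pi_1$, there are at most $2^k$ choices of $S$. By the merging rule, at least $N$ edges join $S$ to $U\setminus S$. All of them are closed in any configuration with partition $\pi_2$.

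For a fixed partition $\rho$ of $V$, let $\mathcal R_\rho$ be the event that $\pi$ refines $\rho$ and $|\pi|\le|\rho|+k$. This event contains $\{\pi'=\rho\}$, and it is preserved by opening edges inside parts of $\rho$. By this monotonicity, the probability that $\mathcal R_\rho$ occurs with $N$ prescribed such edges closed is at most

$$(1-t)^N\,\mathbb P(\mathcal R_\rho)\le q^{-4k}\,\mathbb P(\mathcal R_\rho),$$

where we used $1-t\le e^{-1/2}$. For each value $\sigma$ of $\Sigma$ with first component $\rho$, it follows that

$$
\mathbb P(\Sigma=\sigma)\,\mathbb P(\pi_1\vee\pi_2\ne\rho\mid\Sigma=\sigma)\le2^kq^{-4k}\,\mathbb P(\mathcal R_\rho). \tag{7}
$$

Two counts let us sum over $\sigma$. First, $\sum_\rho\mathbb P(\mathcal R_\rho)\le|V|^{2k}$, because a coarsening by at most $k$ merges is specified by $k$ pairs of vertices.

Second, each $\rho$ is compatible with at most $1+(|V|+1)^{2k}$ values of $\tau$. Indeed, suppose $\pi\ne\pi'=\rho$. The union of the large clusters is the union of the parts of $\rho$ of diameter at least $\theta\ell$. Outside this union, $\tau$ is read off from $\rho$. On it, planarity makes $\tau$ a noncrossing partition with at most $k$ classes. Such a partition is determined by the first and last vertex of each class along the perimeter.

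Since $|V|=q^{o(1)}$, Eqs. (6) and (7) give

$$\mathbb E\,\langle(f-1)^2\rangle\le q^{-3k+o(1)}. \tag{8}$$

It remains to turn approximate uniformity into exact invariance. Let $G_0\subseteq G$ consist of the vectors on the perimeter that are neutral on each class of $\tau$. This group lies in every $K_\pi$ compatible with $\Sigma$, so $f$ is $G_0$-invariant. Also $|G/G_0|\le q^k$, since at most $k$ merges were made. Put

$$g(x)=\min_{h\in G}f(x+h),$$

and flag $B$ with probability $g(s_B)/f(s_B)$. Given $\Sigma$ and the flag, the density of $s_B$ is proportional to $g$, which is $G$-invariant.

Finally, $1-g(x)\le\sum_{h\in G/G_0}|f(x+h)-1|$. By Cauchy–Schwarz and Eq. (8),

$$\mathbb P(B\text{ is not flagged})=\mathbb E\langle1-g\rangle\le q^k\,\mathbb E\langle|f-1|\rangle\le q^{-k/2+o(1)}.\qquad∎$$

***Loss of the logical information.—*** Call an edge *internal* if both endpoints lie in one part of the partition $\pi'$ of its block. Call it *erased* if its block is also flagged. Although $\omega$ is subcritical, internal edges form circuits at scale $\ell$.

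**Lemma 3.** *There are absolute constants $\theta,k,c_1>0$ such that, for large $q$ and every vertex $x$, the annulus $\Lambda_{7\ell}(x)\setminus\Lambda_{4\ell}(x)$ contains a circuit of internal edges around $x$ with probability at least $1-4\varepsilon$.*

The proof is in Appendix B.

*Proof of part (b).* Flag the blocks independently as in Lemma 2. Reveal every $\Sigma$ and every flag to the decoder, which can only help it. Conditionally on this information, the $s_B$ are independent.

Because each block is contractible, $s_B$ determines the error on $B$ modulo plaquette boundaries. Hence $[\xi]$ is an additive function of the family $(s_B)$.

Let $z$ be a cycle supported on erased edges, and let $z_B$ be its restriction to the edges of $B$. Then $\partial z_B$ is supported on the perimeter and is neutral on each part of $\pi'$, so it lies in the group $G$ of that block. By Lemma 2, the conditional law of $[\xi]$ is invariant under adding $[z]$. This operation leaves the syndrome unchanged. If the erased edges contain closed walks with winding numbers $(1,0)$ and $(0,1)$, all $q^2$ classes compatible with the syndrome are thus equally likely.

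Declare a block corner $x$ bad if $\Lambda_{7\ell}(x)\setminus\Lambda_{4\ell}(x)$ contains no erased circuit around $x$. By Lemmas 2 and 3, this has probability at most $5\varepsilon$ for large $q$.

If there is no obstruction, every component of bad corners has diameter at most $L/20$. Take a horizontal and a vertical line of the coarse grid, and detour around these components along their outer boundaries. This gives nearest-neighbor closed walks of good corners with the two required winding numbers.

Neighboring corners are between $4\ell$ and $5\ell$ apart. The regions enclosed by their circuits therefore overlap, and neither contains the other, so the circuits intersect. Joining the circuits along the coarse walks gives erased closed walks with the same winding numbers. Equation (4) yields

$$P_L\le q^{-2}+2L^2e^{-L/100\ell}.$$

Part (b) follows from $t\ge p$ and monotonicity. ∎

***Discussion.—*** At large $q$, the Nishimori point is located by a continuous clean transition even though the clean $q$-state model is first order. The four-arm exponent drops out of Eq. (1). The same quantity $n(\ell)$ sets both the width of the percolation window and the information needed to separate two clusters. The proofs use only the order of $\mathbb Z_q$, so the theorem holds for every finite Abelian group of order $q\ge q_0$.

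Part (b) does not follow from a capacity bound, because other codes do better on the same noise. For $q=2m^2$, the single-qudit code with stabilizers $X^{2m}$ and $Z^{2m}$ [18] detects a uniformly random shift with probability $1-1/m$. It converts independent symmetric $X$ and $Z$ noise into heralded qubit errors, plus unheralded errors of rate $O(1/m)$. An outer hashing code then tolerates $p=\frac12-O(\ln q/\sqrt q)$.

Our constants are not explicit, and the theorem says nothing about small $q$. We also make no efficiency claim for the second stage of the decoder. It remains open whether $(\frac12-p_c)\ln q$ converges, and if so, whether its limit is the value $\ln2$ that the duality conjecture requires.

## Appendix A: Probability of a defect

We prove Lemma 1. The neighborhood of a block relevant here lies in a box $\Lambda_{10\ell}$, which we identify with a box in $\mathbb Z^2$. By (P2), a defect of type 1 occurs there with probability at most $\varepsilon$.

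### Accidental neutrality

Fix $v$, $j$ and $W$. A $j$-candidate $S\ni v$ is the lattice component of $v$ in $W\setminus F$, where $F=F_W(S)$. It is therefore determined by $F$.

The set $F$ lies in $\Lambda_{2^j}(v)$, hence in a fixed square of side $2^{j+2}$. Subdivide this square dyadically. The dyadic squares meeting $F$ form a tree, and at most $4\mathcal N_i(F)$ of them have side $2^i$. By Eq. (5), the tree has at most $4T+5$ nodes. Recording which children of each node are present specifies the tree with four bits per node.

For large $q$, the number of $j$-candidates containing $v$ is thus at most

$$2^{16T+20}\le q^{1/2}.$$

Condition on $\omega$, which fixes every $W_j^*$. A candidate that is not a union of clusters is neutral with probability $1/q$. A defect of type 3 therefore occurs near the block with probability at most $C\ell^2(J+1)q^{-1/2}$, which is below $\varepsilon$ for large $q$.

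### Size of contact sets

Let $r$ be a power of two. Call a vertex $w$ *$r$-important* if $\Lambda_r(w)\setminus\Lambda_1(w)$ has four arms; every vertex is $1$-important. For a dyadic square $Q$ of side $r$, let $Y(Q)$ count its dyadic subsquares, of all sides from $1$ to $r$, that contain an $r$-important vertex.

If a subsquare of side $\rho\le r/4$ is counted, the annulus with radii $\rho$ and $r/2$ about its corner has four arms. By (P1),

$$
\mathbb E\,Y(Q)\le C\sum_{\rho\le r}\Big(\frac r\rho\Big)^2\frac{a(r)}{a(\rho)}=Cn(r)\sum_{\rho\le r}\frac1{n(\rho)}\le Cn(r). \tag{A1}
$$

To control all squares at once we need a higher moment. Fix an integer $m>2/\zeta$ and let $y(r)=\|Y(Q)\|_m$. For a power of two $\lambda\le r$, divide $Q$ into $\lambda^2$ squares $Q'$ of side $r/\lambda$. An $r$-important vertex is $(r/\lambda)$-important, so

$$Y(Q)\le\lambda^2+\sum_{Q'}Y(Q').$$

Each $Y(Q')$ depends only on edges within distance $r/\lambda$ of $Q'$. These variables therefore split into nine families, each consisting of independent variables. For independent nonnegative $Y_i$, Rosenthal's inequality [19] states that

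$$\Big\|\sum_i Y_i\Big\|_m\le C_m\Big[\sum_i\mathbb EY_i+\Big(\sum_i\mathbb EY_i^m\Big)^{1/m}\Big].$$

Together with Eq. (A1), this gives

$$y(r)\le\lambda^2+C\lambda^2n(r/\lambda)+C\lambda^{2/m}\,y(r/\lambda).$$

Dividing by $n(r)$ and using (P1),

$$\frac{y(r)}{n(r)}\le C\lambda^2+C\lambda^{2/m-\zeta}\,\frac{y(r/\lambda)}{n(r/\lambda)},$$

with $C$ independent of $\lambda$. Fix $\lambda$ so that $C\lambda^{2/m-\zeta}\le1/2$. Since $Y\le2\lambda^2$ for $r<\lambda$, induction gives

$$y(r)\le Cn(r). \tag{A2}$$

Now let $S$ be a cluster of level $j$ with $3\le j\le J$. Put $r=2^{j-2}$ and $F=F_{W_j^*}(S)$. Every $w\in F$ is adjacent to $S$ and belongs to a different cluster, and both clusters have diameter at least $2r$. Hence $w$ is $r$-important.

The set $F$ meets at most $36$ dyadic squares $Q$ of side $r$. Since $\mathcal N_j\le\mathcal N_{j-1}\le\mathcal N_{j-2}$,

$$\sum_{i=0}^j\mathcal N_i(F)\le3\sum_{i=0}^{j-2}\mathcal N_i(F)\le108\max_QY(Q).$$

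Clusters of level at most $2$ satisfy Eq. (5) automatically for large $q$. A defect of type 2 therefore requires a dyadic square $Q\subset\Lambda_{10\ell}$, of side $r\le\ell$, with $Y(Q)>T/108$. By Markov's inequality, Eq. (A2), (P1) and Eq. (3), this has probability at most

$$
C\sum_{r\le\ell}\Big(\frac\ell r\Big)^2\Big(\frac{n(r)}T\Big)^m\le C\Big(\frac{n(\ell)}T\Big)^m\sum_{r\le\ell}\Big(\frac r\ell\Big)^{\zeta m-2}\le\frac C{(\delta T)^m}.
$$

Since $\delta T=b/25$, this is at most $\varepsilon$ for a sufficiently large constant $b$. Adding the three types proves Lemma 1. ∎

## Appendix B: Circuits of merged clusters

Couple configurations $\omega\subseteq\omega_0\subseteq\omega_+$ with parameters $\frac12-\delta$, $\frac12$ and $\frac12+\delta$, independently over edges. Call the edges of $\omega_+\setminus\omega$ *extra*. Each edge is extra with probability $2\delta$. We show that the extra edges needed for a circuit are, with high probability, internal. A box about an edge is centered at a fixed one of its endpoints.

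### Four-arm stability

An annulus has *four potential arms* if some configuration between $\omega$ and $\omega_+$ has four arms in it. Let $\tilde\alpha(r,R)$ be the probability of this event. For powers of two $r\le R\le\ell$, we claim

$$\tilde\alpha(r,R)\le C\,a(R)/a(r). \tag{B1}$$

This is the square-lattice version of Lemma 8.4 of Garban, Pete and Schramm [20]. We include their argument for completeness.

Suppose $R>2^{10}r$. Among the intermediate configurations with four arms, choose one closest to $\omega_0$ in Hamming distance. If it agrees with $\omega_0$ on $\Lambda_{R/8}\setminus\Lambda_{8r}$, then $\omega_0$ has four arms there.

Otherwise it differs from $\omega_0$ at an extra edge $e$ whose distance from the center lies in $[\rho,2\rho]$, for a power of two $\rho\in[4r,R/8]$. By minimality, flipping $e$ destroys the four arms. Flipping $e$ must then change the connections among the boundary vertices of $\Lambda_{\rho/4}(e)$ inside that box. Hence $\Lambda_{\rho/4}(e)\setminus\Lambda_1(e)$ has four arms. Independence on disjoint edge sets gives

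$$
\tilde\alpha(r,R)\le\alpha(8r,R/8)+C\delta\sum_\rho\rho^2\,\tilde\alpha(r,\rho/2)\,\tilde\alpha(1,\rho/4)\,\tilde\alpha(4\rho,R).
$$

We prove $\tilde\alpha(r,R)\le A\,a(R)/a(r)$ by induction on $R$ and, for fixed $R$, on $R/r$. For $R\le2^{10}r$ it holds if $A$ is large. In the inductive step, (P1) bounds the right side above by

$$\big[C+CA^3\delta\,n(R)\big]\,a(R)/a(r).$$

For $A\ge2C$, the induction continues as long as $\delta n(R)\le1/(2CA^2)$.

If this condition first fails at some $R_0\le\ell$, then (P1) and Eq. (3) give $\ell/R_0\le C$. For $R_0\le R\le\ell$, the bound $\tilde\alpha(r,R)\le\tilde\alpha(r,R_0/2)$ loses only a constant factor. This proves Eq. (B1).

### Proof of Lemma 3

Call $\Lambda_{6\ell}(x)\setminus\Lambda_{5\ell}(x)$ the *thin* annulus and $\Lambda_{7\ell}(x)\setminus\Lambda_{4\ell}(x)$ the *thick* annulus. At most $25$ blocks meet the thick annulus. An extra edge $e$ of the thin annulus is *relevant* if $\Lambda_{\ell/2}(e)\setminus\Lambda_1(e)$ has four potential arms.

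We choose $\theta$, $k$ and $c_1$, in this order, so that each of four events has probability at least $1-\varepsilon$ for large $q$.

*(i) The thin annulus contains an $\omega_+$-open circuit around $x$.* This is (P2).

*(ii) Relevant edges are at distance more than $3\theta\ell$ from one another and from all block perimeters.*

By Eqs. (B1) and (3), a given edge is relevant with probability at most $C\delta a(\ell)\le C\ell^{-2}$. The expected number of relevant edges within $3\theta\ell$ of a perimeter is thus at most $C\theta$.

Next consider two relevant edges at distance between $d$ and $2d$, where $d\le3\theta\ell$ is a power of two. Each has four potential arms out to radius $d/4$. There are also four potential arms from radius $4d$ to radius $\ell/2$ about the first edge. These events, and the events that the two edges are extra, concern disjoint edge sets. Their joint probability is at most

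$$C\delta^2a(d)^2\,\frac{a(\ell)}{a(d)}.$$

For edges at bounded distance, including adjacent edges, the same bound holds with the inner annuli omitted. There are at most $C\ell^2d^2$ pairs at scale $d$. The expected number of close relevant pairs is therefore at most

$$C\delta^2n(\ell)\sum_{d\le3\theta\ell}n(d)\le C\theta^\zeta\big(\delta n(\ell)\big)^2\le C\theta^\zeta.$$

Fix $\theta$ so that the two contributions sum to at most $\varepsilon$.

*(iii) Each block meeting the thick annulus has at most $k$ large clusters.*

Cover a block by $C\theta^{-2}$ boxes of radius $\theta\ell/8$. A large cluster meeting such a box crosses the surrounding annulus of aspect ratio two, and distinct block clusters give disjoint crossings. By RSW and BK, the expected number of disjoint crossings is bounded uniformly for $t\le1/2$. The expected number of large clusters is thus at most $C\theta^{-2}$. Fix $k$ by Markov's inequality.

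*(iv) In those of these blocks that have at most $k$ large clusters, every extra edge of the block joining two large clusters is internal.*

Given $\omega$, at most $25k^2N$ edges join a pair of distinct large clusters that are linked by fewer than $N$ edges. Each is extra with conditional probability $2\delta/(\frac12+\delta)\le4\delta$. The failure probability is at most $100k^2N\delta\le Ck^3c_1$. Fix $c_1$ so that this is at most $\varepsilon$.

Suppose all four events occur. By (i), there is an inclusion-minimal set $X$ of extra edges in the thin annulus such that $\omega\cup X$ contains a circuit around $x$ in the thick annulus. By minimality, such a circuit uses every edge of $X$.

Let $e\in X$. In $(\omega\cup X)\setminus\{e\}$, the circuit connects each endpoint of $e$ to the boundary of $\Lambda_{\ell/2}(e)$. The endpoints are not connected to each other inside this box, since the circuit could then be rerouted around $e$. Hence $e$ is relevant.

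By (ii), we can follow the circuit from either endpoint of $e$ to distance $\theta\ell$ without meeting another edge of $X$ or a block perimeter. Both endpoints of $e$ therefore lie in large block clusters of $\omega$. By (iii) and (iv), $e$ is internal.

All other edges of the circuit are $\omega$-open, so they are internal too. This proves Lemma 3. ∎
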